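# A Short Convergence Proof for Two Iterative Methods for Split Feasibility Problems over Fixed Point Sets in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suantai, Petrot and Suwannaprapa proposed a Mann-type method and a viscosity method for a consistent split feasibility problem involving finitely many nonexpansive mappings and the sum of an inverse strongly monotone operator and a maximal monotone operator. We give a short, self-contained convergence proof for both. One inequality handles all the constraints. Strong convergence then follows from a dichotomy: each viscosity step either shrinks the distance to the intended limit by a prescribed factor, or lands in a fixed ball that meets the solution set only at that limit. This proves their strong convergence theorem in full, assuming of the positive viscosity weights only that they tend to zero and have a divergent sum. Their weak convergence theorem is false as printed. We give a counterexample and prove the theorem for resolvent parameters bounded away from zero.

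**Keywords:** split feasibility problem; fixed point problem; inverse strongly monotone operator; forward–backward step; viscosity approximation

**MSC:** 47H05; 47H09; 47J25

## 1. Introduction

Given closed convex sets $C$, $Q$ and a linear operator $L$, the split feasibility problem of Censor and Elfving [1] asks for a point

$$x^*\in C\cap L^{-1}Q. \tag{1}$$

Byrne [2] solved it by iterating $P_C(I-\gamma L^*(I-P_Q)L)$. Takahashi et al. [3] replaced $C$ by the zero set of a maximal monotone operator $B$, and $Q$ by the fixed point set of a nonexpansive mapping $T$. Suwannaprapa et al. [4] passed from $B$ to a sum $A+B$, and Zhu et al. [5] obtained strong convergence in the presence of a further fixed point constraint.

In 2019, Suantai, Petrot and Suwannaprapa [6] studied the problem of finding

$$x^*\in\Gamma:=\bigcap_{i=1}^N F(S_i)\cap(A+B)^{-1}0\cap L^{-1}F(T), \tag{2}$$

where $A$ is $\beta$-inverse strongly monotone, the $S_i$ are nonexpansive and $\Gamma\neq\emptyset$. Put $U_i=(1-\kappa_i)I+\kappa_iS_i$ with $\kappa_i\in(0,1)$. Their two algorithms compute

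$$y_n=J^B_{\lambda_n}(I-\lambda_nA)\big(x_n-\gamma_nL^*(I-T)Lx_n\big),\qquad w_n=U_N\cdots U_1y_n, \tag{3}$$

and then take either the Mann step

$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)w_n \tag{4}$$

or, for a contraction $f$, the viscosity step

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)w_n. \tag{5}$$

Theorem 1 of [6] asserts weak convergence of (4), and Theorem 2 of [6] asserts strong convergence of (5). The proofs use the calculus of averaged mappings, the demiclosedness principle and a separate limit argument for each kind of constraint. The second also needs an estimate of $\|x_{n+1}-x_n\|$ and two applications of Xu's lemma on recursive inequalities [7].

The shortest alternatives known to us quote general theorems. For constant parameters, one can check that $x_n\mapsto w_n$ is nonexpansive with fixed point set $\Gamma$, and apply Xu's theorem [8] on Moudafi's viscosity method [9]. This moves the estimate of $\|x_{n+1}-x_n\|$ and the recursive inequalities into the citation.

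One can also use the theory of strongly nonexpansive and strongly quasi-nonexpansive sequences; see Aoyama and Kohsaka [10], Cegielski et al. [11], and Aoyama and Toyoda [12]. This is the work closest to ours. Its strong convergence argument, as given in Banach spaces in [12, Lemma 3.3], first proves boundedness. It then runs a limit argument along indices supplied by Maingé's lemma [13], runs it again along the whole sequence, and finishes with Xu's lemma. Saejung and Yotkaew [14] combine the two lemmas into one, and Barros et al. [15] use another scalar lemma in $\mathbb R^n$.

In this paper, we shorten the complete argument in two ways.

- All $N+2$ factors in (3) are forward–backward steps. A single inequality for such a step gives both the decrease of distances and the location of weak limits. It replaces the averaged calculus, the demiclosedness principle and the separate limit arguments.
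- For (5), we examine the steps at which the distance to the intended limit fails to shrink by the factor $1-c\alpha_n$, for a suitable constant $c$. One estimate at these steps gives both boundedness and convergence. The limit argument is run once, and no auxiliary lemma on real sequences is needed.

Our Theorem 2 contains [6, Theorem 2]. Our Theorem 1 proves [6, Theorem 1] under the additional hypothesis $\inf_n\lambda_n>0$, and Example 1 shows that the printed statement is false without an additional hypothesis. Our other parameter conditions are weaker than those of [6]. Such relaxations are also available from the general theory just cited, so the contribution is the proof.

## 2. Preliminaries

All Hilbert spaces are real. Strong and weak convergence are written $\to$ and $\rightharpoonup$, and $F(S)$ is the fixed point set of $S$. An operator $A$ on a Hilbert space $H$ is *$\beta$-inverse strongly monotone* ($\beta$-ism), where $\beta>0$, if

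$$\langle Ax-Ay,x-y\rangle\ge\beta\|Ax-Ay\|^2,\qquad\forall x,y\in H.$$

If $S$ is *nonexpansive*, that is, $1$-Lipschitz, then $G=I-S$ is $\frac12$-ism. To see this, expand $\|(x-y)-(Gx-Gy)\|^2\le\|x-y\|^2$.

We use four textbook facts. The last three are already needed to state the theorems.

- Every bounded sequence in $H$ has a weakly convergent subsequence. Limits of such subsequences are called weak cluster points.
- If $B:H\to2^H$ is maximal monotone and $t>0$, then $J_t^B=(I+tB)^{-1}$ is single-valued and defined on all of $H$.
- The metric projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive, and $\langle x-P_Cx,p-P_Cx\rangle\le0$ for all $x\in H$ and $p\in C$.
- A contraction of $H$ has exactly one fixed point.

The conclusions of the next lemma are known. We derive them all from inequality (6), whose last two steps are the standard three-point estimate for ism operators; see, for example, Svaiter [16].

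**Lemma 1.** *Let $A:H\to H$ be $\beta$-ism and let $B:H\to2^H$ be maximal monotone. Put $Z=(A+B)^{-1}0$ and $R_t=J_t^B(I-tA)$ for $t>0$.*

*(i) For all $u\in H$ and $z\in Z$,*

$$\|R_tu-z\|^2\le\|u-z\|^2-\Big(1-\frac{t}{2\beta}\Big)\|u-R_tu\|^2.$$

*(ii) If $t_n\in(0,2\beta)$, $u_n\rightharpoonup p$ and $(u_n-R_{t_n}u_n)/t_n\to0$, then $p\in Z$.*

*(iii) $Z$ is closed and convex.*

**Proof.** By definition, $v=R_tu$ if and only if $(u-v)/t-Au\in Bv$. In particular, $F(R_t)=Z$.

For $u,p\in H$, put $v=R_tu$, $q=R_\beta p$, $h=Au-Ap$ and $e=(u-v)-(p-q)$. Then $v-q=(u-p)-e$. Since $B$ is monotone and $A$ is $\beta$-ism,

$$\Big\langle\frac{u-v}{t}-\frac{p-q}{\beta},\,v-q\Big\rangle\ \ge\ \langle h,v-q\rangle\ \ge\ \beta\|h\|^2-\|h\|\|e\|\ \ge\ -\frac{\|e\|^2}{4\beta}. \tag{6}$$

(i) Take $p=z$, so that $q=z$. Then (6) gives

$$\|u-z\|^2-\|v-z\|^2-\|u-v\|^2=2\langle u-v,v-z\rangle\ge-\frac t{2\beta}\|u-v\|^2.$$

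(ii) Take $u=u_n$ and $t=t_n$, and write $v_n=R_{t_n}u_n$. Both $(u_n-v_n)/t_n$ and $u_n-v_n$ tend strongly to $0$, so $v_n\rightharpoonup p$. In the limit, (6) becomes

$$-\frac{\|p-q\|^2}{\beta}\ge-\frac{\|p-q\|^2}{4\beta}.$$

Hence $p=q=R_\beta p$, that is, $p\in Z$.

(iii) We have $Z=\bigcap_{u\in H}\{z:\|R_\beta u-z\|^2\le\|u-z\|^2\}$. One inclusion follows from (i), and the other from taking $u=z$. Each of these sets is defined by a continuous affine inequality in $z$. □

## 3. Main Results

Let $H_1$ and $H_2$ be Hilbert spaces. The assumptions on the operators are those of [6]:

- (A1) $A:H_1\to H_1$ is $\beta$-ism;
- (A2) $B:H_1\to2^{H_1}$ is maximal monotone;
- (A3) $L:H_1\to H_2$ is bounded and linear;
- (A4) $T:H_2\to H_2$ is nonexpansive;
- (A5) $S_1,\dots,S_N:H_1\to H_1$ are nonexpansive;
- (A6) $f:H_1\to H_1$ is $\eta$-Lipschitz for some $\eta\in(0,1)$.

Throughout, $\Gamma\ne\emptyset$ and $\kappa_i\in(0,1)$. Our condition on the step sizes is that, for some constants $a,b_0,b_1$ and all $n$,

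$$0<a\le\lambda_n\le b_0<2\beta,\qquad 0<a\le\gamma_n\le b_1<\frac1{\|L\|^2}. \tag{7}$$

We take $L\neq0$, as (7) presupposes. If $L=0$, the first factor below is the identity and can be omitted.

The point $w_n$ in (3) is obtained from $x_n$ by applying $N+2$ maps, each of the form $R_t$ in Lemma 1:

| Factor | Ism operator | Ism constant | Maximal monotone operator | Step $t$ | Zero set |
|---|---|---|---|---|---|
| $I-\gamma_nL^*(I-T)L$ | $L^*(I-T)L$ | $1/(2\Vert L\Vert^2)$ | $0$ | $\gamma_n$ | $L^{-1}F(T)$ |
| $J^B_{\lambda_n}(I-\lambda_nA)$ | $A$ | $\beta$ | $B$ | $\lambda_n$ | $(A+B)^{-1}0$ |
| $U_i$, $1\le i\le N$ | $I-S_i$ | $1/2$ | $0$ | $\kappa_i$ | $F(S_i)$ |

Only the first row needs checking (compare [3]). With $G=I-T$,

$$\langle L^*GLx-L^*GLy,x-y\rangle\ge\tfrac12\|GLx-GLy\|^2\ge\frac{\|L^*GLx-L^*GLy\|^2}{2\|L\|^2}.$$

This gives the constant. For $y\in\Gamma$ we have $GLy=0$, so the first inequality shows that $L^*GLx=0$ implies $GLx=0$. The converse is clear, which identifies the zero set.

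The intersection of the zero sets is $\Gamma$. By Lemma 1(iii), $\Gamma$ is therefore closed and convex. The next lemma is the usual telescoping argument for products; compare [11, Fact 2.8].

**Lemma 2.** *Assume (A1)–(A5) and (7), and let $z\in\Gamma$. Let $\{x_n\}$ be any sequence in $H_1$, and define $y_n,w_n$ by (3).*

*(i) For all $n$, $\|w_n-z\|\le\|y_n-z\|\le\|x_n-z\|$.*

*(ii) Suppose that $\{x_n\}$ is bounded and $\|x_n-z\|-\|w_n-z\|\to0$ along an infinite set $E\subset\mathbb N$. Then all weak cluster points of $\{x_n\}_{n\in E}$ and of $\{w_n\}_{n\in E}$ belong to $\Gamma$.*

**Proof.** Let $v_n^j$ be the image of $x_n$ under the first $j$ factors, so that $v_n^0=x_n$, $v_n^2=y_n$ and $v_n^{N+2}=w_n$. Put

$$\rho=1-\max\{b_1\|L\|^2,\ b_0/(2\beta),\ \kappa_1,\dots,\kappa_N\}>0.$$

Lemma 1(i) gives $\rho\|v_n^{j-1}-v_n^j\|^2\le\|v_n^{j-1}-z\|^2-\|v_n^j-z\|^2$ for each $j$. This proves (i), and summation gives

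$$\rho\sum_{j=1}^{N+2}\|v_n^{j-1}-v_n^j\|^2\le\|x_n-z\|^2-\|w_n-z\|^2. \tag{8}$$

In (ii), the right-hand side tends to $0$ along $E$, and hence so does each $v_n^{j-1}-v_n^j$. If $x_n\rightharpoonup p$ or $w_n\rightharpoonup p$ along a subsequence of $E$, it follows that $v_n^j\rightharpoonup p$ along that subsequence for every $j$. The step sizes are bounded away from zero, so Lemma 1(ii) puts $p$ in each of the $N+2$ zero sets. □

### 3.1. Weak Convergence Theorem

**Theorem 1.** *Assume (A1)–(A5), $\Gamma\ne\emptyset$ and (7), and let $0\le\alpha_n\le b_2<1$. For every $x_1\in H_1$, the sequence $\{x_n\}$ generated by (3) and (4) converges weakly to a point of $\Gamma$.*

**Proof.** For $z\in\Gamma$, Lemma 2(i) and the triangle inequality in (4) give

$$0\le(1-b_2)\big(\|x_n-z\|-\|w_n-z\|\big)\le\|x_n-z\|-\|x_{n+1}-z\|.$$

Thus $\|x_n-z\|$ converges, and $\|x_n-z\|-\|w_n-z\|\to0$. By Lemma 2(ii), all weak cluster points of the bounded sequence $\{x_n\}$ lie in $\Gamma$.

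We finish with Opial's argument [17]. If $p$ and $q$ are weak cluster points, then

$$2\langle x_n,p-q\rangle=\|x_n-q\|^2-\|x_n-p\|^2+\|p\|^2-\|q\|^2$$

converges. Hence $\langle p,p-q\rangle=\langle q,p-q\rangle$, so $p=q$. A bounded sequence with only one weak cluster point converges weakly. □

In [6, Theorem 1], the only condition on $\lambda_n$ is $0<\lambda_n<\beta$. The rotation example familiar from the theory of the proximal point algorithm shows that this is insufficient.

**Example 1.** Let $H_1=H_2=\mathbb C$, regarded as the Euclidean plane. Take $L=T=S_1=\dots=S_N=I$, $A=0$ and $Bx=\mathrm ix$. Then $A$ is $\beta$-ism for every $\beta>0$, $B$ is maximal monotone and $\Gamma=\{0\}$. Algorithm (3)–(4) becomes

$$x_{n+1}=\frac{1+\mathrm i\alpha_n\lambda_n}{1+\mathrm i\lambda_n}\,x_n,\qquad\text{so}\qquad|x_{n+1}|^2\ge\frac{|x_n|^2}{1+\lambda_n^2}\ge e^{-\lambda_n^2}|x_n|^2.$$

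If $x_1\ne0$ and $\sum\lambda_n^2<\infty$, the iterates stay a positive distance from $\Gamma$. This happens for $\lambda_n=\beta/(n+1)$ and $\alpha_n=\gamma_n=\frac12$, which satisfy every hypothesis of [6, Theorem 1]. The gap is in Equations (30)–(34) of [6], where $\lambda_n$ is treated as fixed while the iteration index tends to infinity.

### 3.2. Strong Convergence Theorem

**Theorem 2.** *Assume (A1)–(A6), $\Gamma\neq\emptyset$ and (7). Let $\alpha_n\in(0,1]$ satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$. For every $x_1\in H_1$, the sequences $\{x_n\}$ and $\{y_n\}$ generated by (3) and (5) converge strongly to the unique point $\bar x\in\Gamma$ with $\bar x=P_\Gamma f(\bar x)$.*

**Proof.** The point $\bar x$ exists and is unique because $P_\Gamma f$ is a contraction. Put

$$g=f(\bar x)-\bar x,\qquad d_n=\|x_n-\bar x\|,\qquad c=\frac{1-\eta}2,\qquad E=\{n:\ d_{n+1}>(1-c\alpha_n)d_n\}.$$

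Since $\|y_n-\bar x\|\le d_n$ by Lemma 2(i), it suffices to show that $d_n\to0$. If $E$ is finite, this follows from $\sum\alpha_n=\infty$, because $d_{n+1}\le e^{-c\alpha_n}d_n$ for all large $n$. So let $E$ be infinite.

For $n\in E$, (A6) and Lemma 2(i) give

$$\begin{aligned}\|x_{n+1}-\bar x-\alpha_ng\|&=\big\|\alpha_n\big(f(x_n)-f(\bar x)\big)+(1-\alpha_n)(w_n-\bar x)\big\|\\&\le(1-2c\alpha_n)d_n\le(1-c\alpha_n)^2d_n\le(1-c\alpha_n)d_{n+1}.\end{aligned}$$

Taking the inner product of $x_{n+1}-\bar x-\alpha_ng$ with $x_{n+1}-\bar x$, we get $d_{n+1}^2-\alpha_n\langle g,x_{n+1}-\bar x\rangle\le(1-c\alpha_n)d_{n+1}^2$. That is,

$$c\,d_{n+1}^2\le\langle g,x_{n+1}-\bar x\rangle,\qquad\forall n\in E. \tag{9}$$

Thus $d_{n+1}\le\|g\|/c$ for $n\in E$, while $d_{n+1}\le d_n$ for $n\notin E$. Hence $\{x_n\}$ is bounded, and so are $\{w_n\}$ and $\{f(x_n)\}$. Consequently $x_{n+1}-w_n=\alpha_n(f(x_n)-w_n)\to0$, and along $E$,

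$$0\le d_n-\|w_n-\bar x\|\le d_n-d_{n+1}+\|x_{n+1}-w_n\|\le c\alpha_nd_n+\|x_{n+1}-w_n\|\to0.$$

The sequences $\{x_{n+1}\}_{n\in E}$ and $\{w_n\}_{n\in E}$ have the same weak cluster points. By Lemma 2(ii), each such point $p$ lies in $\Gamma$. It therefore satisfies $\langle g,p-\bar x\rangle\le0$, because $\bar x=P_\Gamma f(\bar x)$. By boundedness, the right-hand side of (9) has upper limit at most $0$ along $E$. Hence $d_{n+1}\to0$ along $E$.

Finally, the distance does not increase at steps outside $E$. For $n\ge\min E$ we thus have $d_{n+1}\le d_{m+1}$, where $m$ is the largest element of $E$ with $m\le n$. Since $m\to\infty$ as $n\to\infty$, we conclude that $d_n\to0$. □

**Remark 1.** Inequality (9) says that $x_{n+1}$ lies in the closed ball with center $\bar x+g/(2c)$ and radius $\|g\|/(2c)$. This ball meets $\Gamma$ only at $\bar x$.

Looking back to the last exceptional step is Maingé's idea [13]. His exceptional steps are those at which $d_n$ increases. If there are only finitely many, one learns only that $d_n$ converges, and a second argument must identify the limit. With the threshold $(1-c\alpha_n)d_n$, that case is immediate, while the estimate at the exceptional steps survives.

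## 4. Some Deduced Results

Constant step sizes $\lambda\in(0,2\beta)$ and $\gamma\in(0,1/\|L\|^2)$ satisfy (7), so Theorem 2 gives the following.

**Corollary 1.** *Assume (A1)–(A6) and $\Gamma\ne\emptyset$. Let $\lambda_n\equiv\lambda\in(0,2\beta)$ and $\gamma_n\equiv\gamma\in(0,1/\|L\|^2)$. Let $\alpha_n\in(0,1)$ satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Then the sequences $\{x_n\}$ and $\{y_n\}$ generated by (3) and (5) converge strongly to $\bar x=P_\Gamma f(\bar x)$.*

This is [6, Theorem 2] with the range $\lambda<\beta$ doubled and the hypothesis $\sum|\alpha_n-\alpha_{n-1}|<\infty$ removed.

In finite dimensions, the same estimates show exactly what must be added to [6, Theorem 1]. The condition is the one that Brézis and Lions [18] found for the proximal point algorithm.

**Corollary 2.** *If $\dim H_1<\infty$, then Theorem 1 remains true when the bound $a\le\lambda_n$ in (7) is replaced by $\lambda_n>0$ and $\sum\lambda_n^2=\infty$.*

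**Proof.** Inequality (8) does not use the lower bounds in (7). Write $r_n^2$, with $r_n\ge0$, for the sum in (8). For $z\in\Gamma$, convexity of the squared norm gives

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-(1-b_2)\rho\,r_n^2.$$

Hence $\{x_n\}$ is bounded and $\sum r_n^2<\infty$, so $\liminf r_n/\lambda_n=0$. Choose a subsequence along which $r_n/\lambda_n\to0$ and $x_n$ converges to some $p$. Along it, $v_n^j\to p$ for every $j$, and Lemma 1(ii) applies to every factor. Thus $p\in\Gamma$. The sequence $\|x_n-p\|$ is then nonincreasing, so it tends to $0$. □

By Example 1, the conclusion can fail for every positive sequence with $\sum\lambda_n^2<\infty$. We do not claim that $\sum\lambda_n^2=\infty$ suffices in infinite dimensions.

## 5. Conclusions

For a consistent problem (2) and step sizes satisfying (7), the convergence of both algorithms of [6] rests on two elementary estimates. Inequality (6) treats every constraint, and inequality (9) gives boundedness and strong convergence of the viscosity iterates. They prove the strong convergence theorem of [6] in full. The weak convergence theorem of [6] needs an additional hypothesis: $\inf\lambda_n>0$ suffices in every Hilbert space, and $\sum\lambda_n^2=\infty$ is the sharp condition in finite dimensions.
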